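# Centroid Approximation for Bootstrap with Any Number of Particles: Relative Error and the Joint Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A bootstrap distribution is costly to store, because each of its particles is a fitted model. Ye and Liu (2022) compress it into $m$ centroids by minimizing a surrogate loss. They show that, for fixed $m$ and growing sample size $n$, the surrogate matches a squared Wasserstein distance up to an additive error, and they leave the joint limit in $n$ and $m$ open. We prove a relative error bound that holds simultaneously for all centroid sets of all sizes. Along training it gives the optimal rate $n^{-3/2}$, for any $m$ and with constant step sizes. We then determine the joint limit in dimension $d$. Under a density condition on the score, the optimal values of both objectives are $(C_\star\kappa_n+o_p(1))\,n^{-1}m^{-2/d}$, however fast $m$ tends to infinity. Here $C_\star$ is a Gaussian quantization constant, and $\kappa_n$ falls from one to zero in a window of width $\sqrt n$ around $\log m=nh$, where $h\approx1.3048$ is the entropy of the Poisson(1) law.

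## 1 Introduction

The bootstrap (Efron, 1979) measures the uncertainty of an estimator by refitting it on resampled data. When each fit is a large model, only a few fits can be kept. Ye and Liu (2022) choose these few by optimization. They train $m$ models, called centroids, so that on a typical resample at least one of them has small loss.

Their main theorem compares this surrogate objective with the squared Wasserstein distance to the ideal bootstrap distribution. The error is stated as $O_p(\sqrt{\log n/n^{3/2}})$. Their proof ends with the smaller quantity $\sqrt{\log n}/n^{3/2}$, which we take as the benchmark. The theorem requires a fixed $m$, a fixed positive degeneration threshold, and step sizes $O(1/n)$.

The quantity being approximated shrinks as centroids are added, typically like $n^{-1}m^{-2/d}$. Even an additive error of $n^{-3/2}$ that is uniform in $m$ is therefore uninformative once $m\gg n^{d/4}$. Classical quantization theory does not fill the gap, because the bootstrap distribution is discrete and changes with $n$. This leads to the question that Ye and Liu leave open:

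*What does centroid approximation achieve when the number of centroids grows with the sample size?*

We answer it in two steps. First, we replace the additive bound by a relative one that does not involve $m$ (Theorem 1). Applied to training, it removes the logarithm and the three restrictions above (Theorem 2). Second, we compute the optimal values of both objectives for every growth rate of $m$ (Theorem 3), and compare them with i.i.d. particles (Theorem 4). The second step rests on a local limit theorem, which shows that the bootstrap distribution looks Gaussian down to exponentially small scales.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal B(z,r)$ for a closed ball, and $\omega_d$ for the volume of the unit ball. The standard normal distribution function is $\Phi$. Expectation over the data is $\mathbb E_x$, and expectation over the bootstrap weights with the data fixed is $\mathbb E_w$. The dimension $d$ is fixed.

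## 2 Background

Let $x_1,\dots,x_n$ be i.i.d., and let $\ell(x,\theta)$ be a loss with parameter $\theta\in\Theta\subset\mathbb R^d$. Let $\pi$ be the multinomial law of the counts $w=(w_1,\dots,w_n)$ in $n$ uniform draws with replacement. Put

$$\mathcal L_w(\theta)=\frac1n\sum_{i=1}^n w_i\,\ell(x_i,\theta),\qquad \mathcal L_\infty(\theta)=\mathbb E_x\,\ell(x,\theta).$$

Let $\hat\theta_w$ be any measurable minimizer of $\mathcal L_w$ over $\Theta$. Its law $\rho_\pi$ given the data is the ideal bootstrap distribution. For $w=\mathbf 1$ we write $\mathcal L$ and $\hat\theta$. Let $\theta_0$ minimize $\mathcal L_\infty$, and set

$$H=\nabla^2\mathcal L_\infty(\theta_0),\qquad \|v\|_D^2=v^\top Hv.$$

The Wasserstein distance $\mathcal W_2$ is taken with respect to $\|\cdot\|_D$.

## 3 Method

We recall the method of Ye and Liu. For centroids $S=(\theta_1,\dots,\theta_m)\in\Theta^m$, let $u_w$ be the smallest index minimizing $\mathcal L_w(\theta_j)$, and let $v_j=\pi(u_w=j)$. Define

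$$
\begin{aligned}
R(S)&=2\,\mathbb E_w\big[\min_j\mathcal L_w(\theta_j)-\mathcal L_w(\hat\theta_w)\big],\\
J(S)&=\mathbb E_w\big[\min_j\|\theta_j-\hat\theta_w\|_D^2\big],\\
W(S)&=\mathcal W_2^2\big[\textstyle\sum_j v_j\delta_{\theta_j},\,\rho_\pi\big].
\end{aligned}
$$

Up to the factor 2 and a term independent of $S$, the function $R$ is the surrogate that the method minimizes. The function $J$ is the ideal objective, and $W$ is the error of the weighted distribution that the method returns. The main theorem of Ye and Liu bounds $|R-J|$. We bound

$$\operatorname{Err}(S)=|R(S)-J(S)|+|W(S)-J(S)|.$$

**Connection to quantization.** The value $J(S)$ is the smallest squared Wasserstein distance between $\rho_\pi$ and a distribution supported on $S$ (Canas and Rosasco, 2012). We use Zador's theorem in the following form (Zador, 1982; Graf and Luschgy, 2000, Theorem 6.2). There is $Q_d\in(0,\infty)$ such that every probability density $f$ on $\mathbb R^d$ with a finite third moment satisfies

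$$\lim_{k\to\infty}k^{2/d}\inf_{|V|\le k}\int\operatorname{dist}(z,V)^2f(z)\,dz=Q_d\Big(\int f^{d/(d+2)}\Big)^{(d+2)/d}.\tag{1}$$

For instance, $Q_1=1/12$ and $Q_2=5/(18\sqrt3)$.

**Comparing with argmax centroids.** Gong, Ye and Liu (2021) study the same surrogate for general random objectives. Under two-sided growth conditions, they compare it with Wasserstein distances up to the ratio of the growth constants. For the bootstrap, we obtain a ratio that tends to one.

### 3.1 Training

The initial centroids $S_0$ are drawn i.i.d. from $\rho_\pi$. Given a threshold $\gamma\in[0,1]$, the configuration $S_{t+1}$ is obtained from $S_t$ by

$$\theta_j\leftarrow\Pi(\theta_j-\epsilon_tg_j),\qquad
g_j=\begin{cases}\mathbb E_w[\nabla\mathcal L_w(\theta_j)\mid u_w=j],&v_j>\gamma,\\ \nabla\mathcal L(\theta_j),&v_j\le\gamma.\end{cases}\tag{2}$$

Here $\Pi$ is the Euclidean projection onto $\Theta$. This is the ideal update of Ye and Liu, with a projection and a tie-breaking rule added. Theorem 2(c) shows that neither addition is needed in their setting.

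## 4 Theory

We first state the assumptions.

**Assumption 1 (Smoothness and boundedness).** The set $\Theta$ is compact and convex. Each $\ell(x,\cdot)$ is twice continuously differentiable. On $\Theta$, its Hessian has norm at most $\beta$ and is $\beta$-Lipschitz.

The loss need not be convex.

**Assumption 2 (Population minimizer).** The function $\mathcal L_\infty$ is finite. Its minimizer $\theta_0$ is unique and interior to $\Theta$, and $\lambda:=\lambda_{\min}(H)>0$.

These two assumptions are the regularity conditions of Ye and Liu, with the requirements on $\Theta$ and $\theta_0$ made explicit.

**Assumption 3 (Score).** The score $\nabla\ell(x,\theta_0)$ has a finite, positive definite covariance matrix $\Sigma$.

This replaces their assumption of asymptotic normality and follows from it. Indeed, if $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,A)$, then Taylor expansion gives $\sqrt n\nabla\mathcal L(\theta_0)\Rightarrow\mathcal N(0,HAH)$, and the converse of the central limit theorem gives $\Sigma=HAH$.

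**Assumption 4 (Step size).** For all $t$, $0<\epsilon_t\le1/\beta$.

Put $b_n=1+\max_i\|\nabla\ell(x_i,\theta_0)\|$. Assumption 3 gives $b_n=o_p(\sqrt n)$, and $b_n$ is bounded if the score is bounded.

**Theorem 1 (Relative error).** *Suppose Assumptions 1–3 hold, and let $\alpha\in(0,1)$. There are $c,C>0$ such that, for all large $n$, the following holds with probability at least $1-\alpha$. For every $m\ge1$ and every $S\in\Theta^m$,*

$$\operatorname{Err}(S)\le C\Big(\sqrt J+\sqrt{\frac{\Lambda}{n}}+\frac{b_n\Lambda}{n}\Big)J+Ce^{-cn/b_n},\tag{3}$$

*where $J=J(S)$ and $\Lambda=\log(e+1/(nJ))$. The first term is read as zero if $J=0$.*

Thus $R/J$ and $W/J$ tend to one whenever $J\to0$ and $\log(1/J)=o(n/b_n)$. The centroids may come from any algorithm, and some of them may be far from $\theta_0$. To analyze training, it is therefore enough to control the objective value. We do not have to confine each centroid.

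**Theorem 2 (Training).** *Suppose Assumptions 1–4 hold.*

*(a) For arbitrary sequences $m=m_n\ge1$ and $\gamma=\gamma_n\in[0,1]$,*

$$\sup_{t\ge0}W(S_t)=O_p(n^{-1}),\qquad \sup_{t\ge0}\operatorname{Err}(S_t)=O_p(n^{-3/2}).$$

*(b) If $\gamma=0$ and $\log m=o(\sqrt n)$, then, with $d'=\max(d,3)$,*

$$\sup_{t\ge0}W(S_t)=O_p(n^{-1}m^{-2/d'}),\qquad \sup_{t\ge0}\operatorname{Err}(S_t)=O_p\big(n^{-3/2}m^{-2/d'}\log(em)\big).$$

*(c) If $m$ and $\gamma>0$ are fixed, then $\max_j\sup_t\|\theta_j(t)-\theta_0\|=O_p(n^{-1/2})$, and with probability tending to one the projection is never active. In this case these conclusions and those of (a) also hold if the update counts a tie for every tied centroid.*

Parts (a) and (c) sharpen Theorems 2 and 1 of Ye and Liu, respectively. Section 5 shows that the rate $n^{-3/2}$ is optimal.

**The joint limit.** The behavior for very large $m$ depends on whether the score is continuously distributed.

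**Assumption 5 (Continuous score).** Let $\phi_\theta$ be the characteristic function of $\nabla\ell(x,\theta)$. There are an integer $q\ge1$ and $K<\infty$ such that $\int|\phi_\theta|^q\le K$ for all $\theta$ near $\theta_0$.

This is the usual condition for a local limit theorem for densities. By the Hausdorff–Young inequality, it holds if the scores have densities bounded in $L^p$ for some $p>1$.

For $N\sim\mathrm{Poisson}(1)$, put $\chi=\mathbb E\log(1+N)$ and

$$h=1+\mathbb E\log N!\approx1.3048,\qquad \sigma^2=\operatorname{Var}(\log N!-\chi N)\approx0.117.$$

Define

$$\kappa_n=1-\Phi\Big(\frac{\log m-nh}{\sigma\sqrt n}\Big),\qquad
C_\star=2\pi Q_d\Big(1+\frac2d\Big)^{(d+2)/2}\det(H^{-1}\Sigma)^{1/d}.$$

**Theorem 3 (Joint limit).** *Suppose Assumptions 1–3 hold and $m=m_n\to\infty$. Suppose also that either (i) $m=o(n^{d/2})$, or (ii) Assumption 5 holds. Then*

$$nm^{2/d}\min_{S\in\Theta^m}J(S)=C_\star\kappa_n+o_p(1),\qquad nm^{2/d}\min_{S\in\Theta^m}R(S)=C_\star\kappa_n+o_p(1).\tag{4}$$

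*Assume in addition that $b_n\log m=o_p(n)$, or that the losses $\ell(x,\cdot)$ are uniformly strongly convex. Then every $S^*\in\Theta^m$ with $R(S^*)\le\min R+o_p(n^{-1}m^{-2/d})$ satisfies*

$$nm^{2/d}\,W(S^*)=C_\star\kappa_n+o_p(1).$$

Case (ii) of (4) places no restriction on the growth of $m$. If $m\le e^{(h-\varepsilon)n}$, then $\kappa_n\to1$, and the bootstrap distribution is exactly as hard to quantize as its Gaussian limit. If $m\ge e^{(h+\varepsilon)n}$, then $\kappa_n\to0$. The condition $b_n\log m=o_p(n)$ always holds when $\log m=O(\sqrt n)$, and it holds for bounded scores when $\log m=o(n)$.

Up to $o(1)$, the factor $\kappa_n$ is the total mass of the resamples whose probability is below $1/m$. Much likelier resamples are few enough to receive a centroid each. We show that the much less likely ones are spread like a Gaussian at the resolution of the centroids.

Ye and Liu also ask whether the gain over i.i.d. particles may shrink to a constant factor. We answer this for i.i.d. particles that are given their optimal weights.

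**Theorem 4 (Comparison with i.i.d. particles).** *Under the hypotheses of (4), suppose $\kappa_n\to1$. Then, in probability,*

$$nm^{2/d}\,\mathbb E[J(S_0)\mid x_1,\dots,x_n]\longrightarrow
\begin{cases}\infty,&d\le2,\\[2pt]
2\pi\,\Gamma(1+\tfrac2d)\,\omega_d^{-2/d}(1-\tfrac2d)^{-d/2}\det(H^{-1}\Sigma)^{1/d},&d\ge3.\end{cases}$$

The gain of optimal centroids is therefore unbounded for $d\le2$ and tends to a constant for $d\ge3$. Equal weights can only increase the error of the i.i.d. particles.

## 5 Examples

We use examples to answer three questions.

**Q1:** Can the rate $n^{-3/2}$ be improved, even for fixed $m$? (No)

**Q2:** Can $m=o(n^{d/2})$ be relaxed to $m=O(n^{d/2})$ without Assumption 5? (No)

**Q3:** Does Assumption 5 cover regression, where the score has an unbounded density? (Yes)

### 5.1 Random curvature

Let $x=(a,y)$ have independent coordinates, uniform on $\{1/2,3/2\}$ and $[-1,1]$ respectively. Take $\ell=a\theta^2/2-y\theta$ on $\Theta=[-2,2]$, and fix $m$. With bars denoting sample and resample means, we have $H=1$ and $\hat\theta_w=\bar y_w/\bar a_w$. Put

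$$U=\sqrt n(\bar a_w-\bar a),\qquad Z=\sqrt n(\hat\theta_w-\hat\theta),\qquad V=\sqrt n(S_0-\hat\theta).$$

Then

$$n^{3/2}\big(R(S_0)-J(S_0)\big)=\sqrt n(\bar a-1)\,\mathbb E_w\operatorname{dist}(Z,V)^2+\mathbb E_w[U\operatorname{dist}(Z,V)^2].$$

By the bootstrap central limit theorem (Bickel and Freedman, 1981), $(U,Z)$ converges conditionally to $\mathcal N(0,1/4)\otimes\mathcal N(0,1/3)$. All its moments are bounded. For $V$ in a fixed interval, the two integrands are locally equicontinuous and have a common polynomial bound, so their expectations converge uniformly in $V$.

Since $V=O_p(1)$, the last term is $o_p(1)$. The first expectation is at least $c_m-o_p(1)$, where $c_m>0$ is the optimal $m$-point error of $\mathcal N(0,1/3)$. As $\sqrt n(\bar a-1)\Rightarrow\mathcal N(0,1/4)$, the error is not $o_p(n^{-3/2})$.

### 5.2 Lattice data

Let $x$ be uniform on $\{-1,1\}^d$, and let $\ell=\|\theta-x\|^2/2$ on $[-2,2]^d$. Then $Z_w=\sqrt n\,\hat\theta_w$ lies in $n^{-1/2}\mathbb Z^d$. Fix $\varrho\ge1$, and put $k=\lceil(3\varrho\sqrt n)^d\rceil$ and $m=2k$.

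Take all lattice points in $\mathcal B(0,\varrho)$ together with the set $P_k$ of Lemma 6. Divide them by $\sqrt n$ and project onto $\Theta$. By the moment bound of Lemma 1, with probability at least $1/2$,

$$nm^{2/d}\min J\le C\,\mathbb E_w\big[(1+\|Z_w\|)^4\,1\{\|Z_w\|>\varrho\}\big]\le C/\varrho,$$

where $C$ does not depend on $\varrho$. For large $\varrho$ this is below $C_\star/2$, although $\kappa_n\to1$.

### 5.3 Linear regression

Let the covariate $a$ have a bounded, compactly supported density. Let $y=a^\top\theta_0+\varepsilon$ with independent standard normal noise, and let $\ell=(y-a^\top\theta)^2/2$. The score is $-ra$, where $r=y-a^\top\theta$.

Uniformly in $\theta\in\Theta$, the pair $(a,r)$ has a density $p(a,r)\le Ce^{-r^2/4}1\{\|a\|\le C\}$. The density of $ra$ at $v$ is $\int p(v/r,r)|r|^{-d}dr$. By Minkowski's inequality, its $L^{(d+1)/d}$ norm is at most

$$C\int e^{-r^2/4}|r|^{-d/(d+1)}\,dr<\infty.$$

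Hence Assumption 5 holds with $q=d+1$.

## 6 Related Work

**Bootstrap.** The closest works are Ye and Liu (2022), to whom the objective and the training rule are due, and Gong, Ye and Liu (2021). Hall (1992, Appendix I) discusses the number and sizes of the atoms of a bootstrap distribution. Lam (2022) builds confidence intervals from very few resamples, which is a different goal from approximating the whole distribution.

**Quantization.** Graf and Luschgy (2000) treat optimal and random quantizers of a fixed law. The constant in Theorem 4 is the classical random-quantizer constant, evaluated for a Gaussian. Boutoille and Pagès (2026) extend Zador's theorem to Bregman divergences, again for a fixed law. Liu and Pagès (2018) study quantizers of a sequence of laws through its Wasserstein convergence. That route requires a Gaussian approximation error smaller than $m^{-1/d}$, whereas in Theorem 3 this scale may be exponentially small. Our two auxiliary nets follow ideas of Pierce (1970) and Dudley (1974).

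**Local limit theorems.** Fourier moment estimates for exponentially many weighted sums appear in work on number partitioning (Borgs, Chayes, Mertens and Nair, 2009), and our high-frequency estimate is in that spirit. We also use smoothing by band-limited kernels, as in Stone (1965), and the two-copy argument of Hoeffding (1952). The normal transition window is analogous to the one in lossless source coding (Strassen, 1962). Here these tools must handle a nonlinear estimator, possibly nonconvex losses, and atoms of unequal mass.

## 7 Conclusion

The centroid surrogate approximates the Wasserstein objective in relative error, uniformly over the number of centroids. For continuous scores, the optimal values of both objectives follow the Gaussian quantization law until $\log m$ reaches the entropy of the resampling weights. The exact constant concerns global near-minimizers. For gradient training with $\gamma=0$ we obtain the optimal order when $d\ge3$ and $\log m=o(\sqrt n)$, but we do not show that training attains the constant. Growing dimension is not treated.

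## Appendix A: Proof

Throughout, $n$ is large. The constants $c,C>0$ may change between occurrences. They may depend on the model, on $\alpha$, and on fixed auxiliary parameters, but never on $n,m,\gamma,t$ or $S$. Put

$$\Delta_w=\|\nabla\mathcal L_w(\theta_0)\|+\sup_{\theta\in\Theta}\|\nabla^2\mathcal L_w(\theta)-\nabla^2\mathcal L_\infty(\theta)\|,\qquad \mu_n(u)=\sqrt{u/n}+b_nu/n.$$

**Lemma 1.** *There are events $\Omega_n$ of probability at least $1-\alpha$ on which $b_n\le\sqrt n$, $\Delta_{\mathbf 1}\le C/\sqrt n$, and*

$$\pi\big(\Delta_w>C\mu_n(u)\big)\le e^{-u}\quad\text{for all }u\ge1.$$

*On these events, $\mathbb E_w(\sqrt n\Delta_w)^p\le C_p$ for every $p\ge1$, and $\pi(\Delta_w>\tau)\le e^{-c_\tau n/b_n}$ for every fixed $\tau>0$.*

*Proof.* The entries of $\nabla^2\ell(\cdot,\theta)$ form a bounded class of functions, Lipschitz in a bounded finite-dimensional parameter. The entropy bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35) shows that the expected uniform deviation of their sample means is at most $C/\sqrt n$, under any sampling law. By the bounded differences inequality, the deviation exceeds $C\sqrt{u/n}$ with probability at most $e^{-u}/2$. Apply this to the population law, and then to the empirical law.

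With probability as close to one as desired, we also have $b_n\le\sqrt n$, $\|\nabla\mathcal L(\theta_0)\|\le C/\sqrt n$, and $n^{-1}\sum_i\|\nabla\ell(x_i,\theta_0)\|^2\le C$. Bernstein's inequality in each coordinate then bounds $\|\nabla\mathcal L_w(\theta_0)-\nabla\mathcal L(\theta_0)\|$ by $C\mu_n(u)$, outside a set of $\pi$-probability $e^{-u}/2$. This proves the tail bound.

The moment bounds follow from $\mu_n(u)\le2u/\sqrt n$. For the last claim, take $u$ to be a small multiple of $n/b_n$. ∎

Unless stated otherwise, we work on $\Omega_n$. This suffices for statements in probability, since $\alpha$ is arbitrary.

**Lemma 2.** *For every $w$, $\|\hat\theta_w-\theta_0\|\le C\Delta_w$. There are also $r_0,\tau_0>0$, with $\mathcal B(\theta_0,2r_0)$ interior to $\Theta$, such that the following hold whenever $\Delta_w\le\tau_0$. We have $\|\hat\theta_w-\theta_0\|\le r_0$, and $\nabla^2\mathcal L_w\succeq(\lambda/2)I$ on $\mathcal B(\theta_0,2r_0)$. For all $\theta\in\Theta$, with $v=\theta-\hat\theta_w$,*

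$$c\|v\|^2\le\mathcal L_w(\theta)-\mathcal L_w(\hat\theta_w)\le C\|v\|^2,\tag{5}$$

$$\big|2(\mathcal L_w(\theta)-\mathcal L_w(\hat\theta_w))-\|v\|_D^2\big|\le C(\Delta_w+\|v\|)\|v\|^2.\tag{6}$$

We call such $w$ *regular*.

*Proof.* Compactness and Assumption 2 give $\mathcal L_\infty(\theta)-\mathcal L_\infty(\theta_0)\ge c_0\|\theta-\theta_0\|^2$ on $\Theta$. Also $\|\nabla\mathcal L_w-\nabla\mathcal L_\infty\|\le C_0\Delta_w$ on $\Theta$. Hence

$$\mathcal L_w(\theta)-\mathcal L_w(\theta_0)\ge c_0\|\theta-\theta_0\|^2-C_0\Delta_w\|\theta-\theta_0\|.$$

Taking $\theta=\hat\theta_w$ proves the first claim.

Choose $r_0$ so that the ball is interior and $2\beta r_0\le\lambda/4$. Put $\tau_0=\min(\lambda/4,\,c_0r_0/C_0)$. This gives the claims on $\hat\theta_w$ and on the Hessian, and in particular $\nabla\mathcal L_w(\hat\theta_w)=0$. Taylor's formula now gives (6) and the upper bound in (5).

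Inside the ball, the lower bound in (5) follows from strong convexity. Outside it, the display gives

$$\mathcal L_w(\theta)-\mathcal L_w(\hat\theta_w)\ge c_0\|\theta-\theta_0\|^2/2\ge c_0\|v\|^2/8.\qquad∎$$

### A.1 Proof of Theorem 1

Write $R=\mathbb E_wR_w$ and $J=\mathbb E_wJ_w$, with the integrands of Section 3. Put $J'_w=\|\theta_{u_w}-\hat\theta_w\|_D^2$. The pair $(\theta_{u_w},\hat\theta_w)$ is a coupling, so $J\le W\le\mathbb E_wJ'_w$.

Let $w$ be regular. By (5), $J_w\le J'_w\le CR_w$ and $R_w\le CJ_w$. Apply (6) to $\theta_{u_w}$ and to the nearest centroid. This gives

$$J'_w-C(\Delta_w+\sqrt{J'_w})J'_w\le R_w\le J_w+C(\Delta_w+\sqrt{J_w})J_w,$$

and therefore

$$|R_w-J_w|+|J'_w-J_w|\le C(\Delta_w+\sqrt{J_w})J_w.\tag{7}$$

For every $w$ we have $\|\nabla\mathcal L_w\|\le Cb_n$ on $\Theta$, so $R_w+J'_w\le Cb_n$. Since $b_n\le n/b_n$, Lemma 1 shows that irregular weights contribute at most $Ce^{-cn/b_n}$ to each expectation. In particular,

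$$R\le CJ+Ce^{-c\sqrt n},\qquad \mathbb E_wJ'_w\le CR+Ce^{-c\sqrt n}.\tag{8}$$

The number $\sqrt{J_w}$ differs from $\min_j\|\theta_j-\theta_0\|_D$ by at most $C\Delta_w$. Using this once pointwise and once in expectation gives

$$\sqrt{J_w}\le\sqrt J+C(\Delta_w+n^{-1/2}).$$

The expectation of the right side of (7) is thus at most $C(\sqrt J+n^{-1/2})J+C\,\mathbb E_w[\Delta_wJ_w]$. The same pointwise bound and Lemma 1 give $(\mathbb E_w[\Delta_w^2J_w^2])^{1/2}\le Cn^{-1/2}(J+1/n)$.

Split according to whether $\Delta_w\le C\mu_n(u)$, and apply Cauchy–Schwarz on the complement:

$$\mathbb E_w[\Delta_wJ_w]\le C\mu_n(u)J+Cn^{-1/2}(J+1/n)e^{-u/2}.$$

If $J>0$, take $u=2\Lambda$. Then $(J+1/n)e^{-u/2}\le J$, and (3) follows. If $J=0$, the right side of (7) vanishes. ∎

### A.2 Proof of Theorem 2

We need a bound for i.i.d. particles.

**Lemma 3.** *Let $Z,Z_1,\dots,Z_m$ be i.i.d. in $\mathbb R^d$, with $d\ge3$ and $\mathbb E\|Z\|^{8d}\le C$. Then $X=m^{1/d}\min_j\|Z-Z_j\|$ satisfies $\mathbb P(X>r)\le Cr^{-8/3}$ for $r\ge1$.*

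*Proof.* Put $s=rm^{-1/d}$ and $\varrho=r^{1/9}$. Partition $\mathcal B(0,\varrho)$ into at most $C(1+\varrho/s)^d$ sets of diameter at most $s$. A set of mass $p$ contains $Z$ and no $Z_j$ with probability $p(1-p)^m\le1/m$. Hence

$$\mathbb P(X>r)\le C\varrho^{-8d}+C(1+\varrho/s)^d/m\le Cr^{-8d/9}+C/m.$$

Also $\mathbb P(X>r)\le\mathbb P(\|Z-Z_1\|>s)\le Cs^{-8d}$. Finally,

$$\min(1/m,s^{-8d})\le m^{-8/9}s^{-8d/9}=r^{-8d/9}.\qquad∎$$

**One step of training.** Put $\zeta_w=\sup_\Theta\|\nabla\mathcal L_w-\nabla\mathcal L\|$. Since $\zeta_w\le C(\Delta_w+\Delta_{\mathbf 1})$, we have $\mathbb E_w\zeta_w^2\le C/n$.

Consider a step from $S$ to $S^+$ with step size $\epsilon$ and displacements $p_j$. For $v_j>0$, hold the set $\{u_w=j\}$ fixed and define

$$F_j=\mathbb E_w[\mathcal L_w\mid u_w=j],\qquad \bar\zeta_j=\mathbb E_w[\zeta_w\mid u_w=j].$$

By Jensen's inequality, $\sum_jv_j\bar\zeta_j^2\le C/n$. In both cases of (2), $g_j$ is within $\bar\zeta_j$ of each of $\nabla F_j(\theta_j)$ and $\nabla\mathcal L(\theta_j)$.

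The projection satisfies $\langle g_j,p_j\rangle\le-\|p_j\|^2/\epsilon$. Since $\nabla F_j$ is $\beta$-Lipschitz and $\epsilon\beta\le1$,

$$F_j(\theta_j+p_j)-F_j(\theta_j)\le\epsilon\|g_j-\nabla F_j(\theta_j)\|^2-\frac{\|p_j\|^2}{4\epsilon}.$$

Reassigning the resamples after the step can only lower the loss. Therefore

$$R(S^+)-R(S)\le2\epsilon\sum_{j:\,v_j>0}v_j\Big(\|g_j-\nabla F_j(\theta_j)\|^2-\frac{\|p_j\|^2}{4\epsilon^2}\Big).\tag{9}$$

Call $j$ *local* if $\|\theta_j-\hat\theta\|\le r_0$. The weight $\mathbf 1$ is regular, so for local $j$ we have $\nabla\mathcal L(\theta_j)=M(\theta_j-\hat\theta)$ with $(\lambda/2)I\preceq M\preceq\beta I$. Hence

$$\|\theta_j+p_j-\hat\theta\|\le\|\theta_j-\epsilon g_j-\hat\theta\|\le(1-\epsilon\lambda/2)\|\theta_j-\hat\theta\|+\epsilon\|g_j-\nabla\mathcal L(\theta_j)\|.\tag{10}$$

We also record a consequence of Theorem 1. If $nJ(S)\le y$, then

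$$\operatorname{Err}(S)\le Cn^{-3/2}\big(y^{3/2}+y\log(e+1/y)\big)+Ce^{-c\sqrt n},\tag{11}$$

because $b_n\le\sqrt n$ and the function of $y$ is increasing.

**Part (a).** Let $a=\min_j\|\theta_j-\hat\theta\|$. For local $j$ with $v_j>0$, (10) gives $\|p_j\|/\epsilon\ge\lambda a/2-\bar\zeta_j$. Thus $\|p_j\|^2/\epsilon^2\ge\lambda^2a^2/8-\bar\zeta_j^2$.

Since $\mathbb E_w\|\hat\theta_w-\hat\theta\|^2\le C/n$, (8) gives

$$R(S)\le C(a^2+1/n),\qquad \sum_jv_j\|\theta_j-\hat\theta\|^2\le C(R(S)+1/n).$$

By the second inequality and Markov's inequality, there is $c_1>0$ such that local indices carry mass at least $1/2$ whenever $R(S)\le c_1$. In that case (9) gives $R(S^+)-R(S)\le\epsilon(C/n-ca^2)$. The first inequality then yields

$$R(S^+)\le(1-c\epsilon)R(S)+C\epsilon/n,$$

where we may take $c\le\beta$.

Initially $a\le\|\theta_1(0)-\hat\theta\|=O_p(n^{-1/2})$, so $R(S_0)=O_p(1/n)$. On the event $R(S_0)\le c_1$, induction gives $\sup_tR(S_t)\le\max(R(S_0),C/n)$. Now (8) and (11) prove (a).

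**Part (b).** When $\gamma=0$, we have $g_j=\nabla F_j(\theta_j)$ whenever $v_j>0$. So $R(S_t)$ is nonincreasing by (9). By (8),

$$\sup_tW(S_t)\le CJ(S_0)+Ce^{-c\sqrt n}.$$

Apply Lemma 3 to $\sqrt n(\hat\theta_w-\theta_0)$, embedded in $\mathbb R^{d'}$. It gives $J(S_0)=O_p(n^{-1}m^{-2/d'})$. The exponential terms are negligible because $\log m=o(\sqrt n)$, and (11) completes the proof.

**Part (c).** Under either convention on ties, the update conditions only on sets of probability greater than $\gamma$. Hence

$$\|g_j-\nabla\mathcal L(\theta_j)\|\le(\mathbb E_w\zeta_w^2/\gamma)^{1/2}\le C_1/\sqrt{n\gamma}.$$

Put

$$r=\max\Big\{\max_j\|\theta_j(0)-\hat\theta\|,\ \frac{2C_1}{\lambda\sqrt{n\gamma}}\Big\}=O_p(n^{-1/2}).$$

If $r\le r_0$, then (10) shows that the unprojected update maps $\mathcal B(\hat\theta,r)\subset\Theta$ into itself. This proves the confinement. It also gives $\sup_tW(S_t)=O_p(1/n)$, so (11) applies. ∎

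### A.3 A local limit theorem

From now on, assume the hypotheses of (4). Change the parameter to $H^{1/2}(\theta-\theta_0)$. This preserves the assumptions, $R$, $J$, $W$ and $\det(H^{-1}\Sigma)$, and it changes $b_n$ by a bounded factor. We may therefore assume $H=I$ and $\theta_0=0$.

Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$, and put

$$Z_w=\sqrt n\,\hat\theta_w,\qquad a_n=-\sqrt n\,\nabla\mathcal L(0),\qquad f_n(z)=\varphi(z-a_n).$$

On $\Omega_n$, the vector $a_n$ and all moments of $Z_w$ are bounded. A Gaussian integral shows that the right side of (1) equals $C_\star$ for $f=\varphi$.

Take $q$ from Assumption 5 in case (ii), and $q=1$ in case (i). Define the deterministic set

$$T=\big\{w:\ \pi(w)\le n^{-(4q+d+1)}/m,\ \ \#\{i:w_i=1\}\ge n/4\big\}.$$

**Theorem 5.** *Fix $\eta>0$, and put $s=\eta m^{-1/d}$ and*

$$p_\eta(z)=\frac{\pi(w\in T,\ \|Z_w-z\|\le s)}{\omega_ds^d}.$$

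*Then $\|p_\eta-\kappa_nf_n\|_{L^1}\to0$ in probability.*

We need two lemmas. The first is a central limit theorem for a multinomial sum, of the kind studied by Morris (1975). We include a direct proof.

**Lemma 4.** *For every fixed real $A$, $\pi\{w:\pi(w)\le n^A/m\}=\kappa_n+o(1)$. Also $\pi(T)=\kappa_n+o(1)$.*

*Proof.* Let $w^{(k)}$ be the counts after $k$ uniform draws, and put $G_k=\sum_i\log w_i^{(k)}!$. Let $M\sim\mathrm{Poisson}(n)$ be independent of the draws. Then the $N_i=w_i^{(M)}$ are i.i.d. Poisson(1).

The increment $G_{k+1}-G_k$ lies in $[0,\log(k+1)]$ and has conditional mean $\chi_k=n^{-1}\sum_i\log(1+w_i^{(k)})$. We have $|\chi_{k+1}-\chi_k|\le1/n$, $\chi_M\to\chi$ in probability, and $M-n=O_p(\sqrt n)$. Hence $\chi_k=\chi+o_p(1)$ uniformly for $|k-n|\le n^{2/3}$.

On this window, Doob's inequality bounds the oscillation of the martingale part of $G_k$ by $O_p(n^{1/3}\log n)$. Therefore

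$$G_n=G_M-\chi(M-n)+o_p(\sqrt n)=\sum_i\big(\log N_i!-\chi(N_i-1)\big)+o_p(\sqrt n).$$

Stirling's formula gives $-\log\pi(w^{(n)})=n+G_n+O(\log n)$. Also $\sigma>0$, because $\log k!$ is not affine in $k$. Thus $(-\log\pi(w)-nh)/(\sigma\sqrt n)$ converges in law to $\mathcal N(0,1)$. Uniform convergence of the distribution functions proves the first claim.

The number of $i$ with $w_i=1$ has mean at least $n/e$. By bounded differences, it is at least $n/4$ with probability $1-o(1)$. ∎

**Lemma 5.** *There is $\xi_0>0$ such that, uniformly for $\theta$ near $0$, $|\phi_\theta(\xi)|\le e^{-c\|\xi\|^2}$ when $\|\xi\|\le\xi_0$. Under Assumption 5, also $|\phi_\theta(\xi)|\le1-c$ when $\|\xi\|\ge\xi_0$.*

*Proof.* Let $X_\theta=\nabla\ell(x_1,\theta)-\nabla\ell(x_2,\theta)$, so that $\|X_\theta-X_0\|\le2\beta\|\theta\|$. Choose $\varrho$ with $\mathbb E_x[X_0X_0^\top1\{\|X_0\|\le\varrho\}]\succeq\Sigma$, and put $\xi_0=1/(\varrho+1)$. We use $1-\cos u\ge u^2/3$ for $|u|\le1$. If $2\beta\|\theta\|\le1$ and $\|\xi\|\le\xi_0$, then

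$$1-|\phi_\theta(\xi)|^2=\mathbb E_x[1-\cos(\xi^\top X_\theta)]\ge\tfrac13\big(\tfrac12\xi^\top\Sigma\xi-4\beta^2\|\theta\|^2\|\xi\|^2\big).$$

This proves the first claim.

Under Assumption 5, a sum $Y$ of $q$ independent scores has a density bounded by $K$. Uniformly in $\theta$, it lies in a fixed ball $\mathcal B(0,\varrho')$ with probability at least $1/2$.

Let $\|\xi\|\ge\xi_0$, $a\in\mathbb R$ and $\tau\in(0,1)$. The part of the ball where $\operatorname{dist}(\xi^\top y-a,2\pi\mathbb Z)\le\tau$ is covered by at most $\varrho'\|\xi\|+2$ slabs of width $2\tau/\|\xi\|$. Its volume is therefore at most $C\tau$. Fix $\tau$ so small that it has probability at most $1/4$. Then

$$|\phi_\theta(\xi)|^q=\max_a\mathbb E_x\cos(\xi^\top Y-a)\le1-(1-\cos\tau)/4.\qquad∎$$

**Proof of Theorem 5.** We first study the gradient at a fixed point, which is linear in $w$. We then transfer the result to the minimizer.

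*Step 1: the gradient at a fixed point.* In this step we do not restrict to $\Omega_n$. Let $\psi$ be continuous and integrable, and suppose $\hat\psi(\xi)=\int e^{-\mathrm i\xi^\top y}\psi(y)\,dy$ has compact support. Fix $\varrho<\infty$. For $\|z\|\le\varrho$, put

$$Y_w(z)=\frac1{\sqrt n}\sum_iw_i\nabla\ell(x_i,z/\sqrt n),\qquad A_n(z)=\mathbb E_w\big[1_T\,s^{-d}\psi(Y_w(z)/s)\big].$$

We claim that

$$\sup_{\|z\|\le\varrho}\mathbb E_x\big|A_n(z)-\hat\psi(0)\,\pi(T)f_n(z)\big|\to0.\tag{12}$$

Write $\Xi(\xi)=\mathbb E_w[1_Te^{\mathrm i\xi^\top Y_w(z)}]$ and $\hat\varphi(\xi)=e^{-\xi^\top\Sigma\xi/2}$. Fourier inversion gives

$$A_n(z)=\int\hat\psi(s\xi)\,\Xi(\xi)\frac{d\xi}{(2\pi)^d},\qquad f_n(z)=\int e^{\mathrm i\xi^\top(z-a_n)}\hat\varphi(\xi)\frac{d\xi}{(2\pi)^d}.$$

We split both integrals at $\|\xi\|=M$.

*Low frequencies.* Put $U_w=n^{-1/2}\sum_i(w_i-1)\nabla\ell(x_i,0)$. Then

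$$\|Y_w(z)-(U_w+z-a_n)\|\le\varrho\|\nabla^2\mathcal L_w(0)-I\|+\beta\varrho^2/\sqrt n.$$

The right side has $\mathbb E_x\mathbb E_w$-mean $O(n^{-1/2})$, since $\mathbb E_w\sum_iw_i^2\le2n$.

Let $w'$ be an independent copy of $w$. Elementary moment bounds give, in probability,

$$\frac1n\sum_i(w_i-1)^2\to1,\qquad\frac1n\sum_i(w_i-1)(w'_i-1)\to0,\qquad\frac{\max_iw_i}{\sqrt n}\to0,$$

and the same holds with $w$ and $w'$ exchanged. Along any deterministic sequence of pairs with these properties, Lindeberg's theorem gives $(U_w,U_{w'})\Rightarrow\mathcal N(0,\Sigma)^{\otimes2}$. Hence, for each $\xi$,

$$\mathbb E_x\Big|\mathbb E_w\big[1_T(e^{\mathrm i\xi^\top U_w}-\hat\varphi(\xi))\big]\Big|^2
\le\mathbb E_{w,w'}\Big|\mathbb E_x\big[(e^{\mathrm i\xi^\top U_w}-\hat\varphi(\xi))(e^{-\mathrm i\xi^\top U_{w'}}-\hat\varphi(\xi))\big]\Big|\to0.$$

It follows that $\sup_z\mathbb E_x|\Xi(\xi)-\pi(T)e^{\mathrm i\xi^\top(z-a_n)}\hat\varphi(\xi)|\to0$. Also $\hat\psi(s\xi)\to\hat\psi(0)$. By dominated convergence, the contribution of $\|\xi\|\le M$ to (12) tends to zero.

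*High frequencies.* Let $\mathcal A=\{\xi:\|\xi\|>M,\ \hat\psi(s\xi)\ne0\}$. This set lies in $\mathcal B(0,Cm^{1/d})$, so its volume is at most $Cm$. Write $\phi=\phi_{z/\sqrt n}$. Independence of the data gives

$$\mathbb E_x\Big|\int_{\mathcal A}\hat\psi(s\xi)\Xi(\xi)\,d\xi\Big|^2\le C\sum_{w,w'\in T}\pi(w)\pi(w')\,I(w,w'),\tag{13}$$

where

$$I(w,w')=\iint_{\mathcal A^2}\prod_{i=1}^n\Big|\phi\Big(\frac{w_i\xi-w'_i\xi'}{\sqrt n}\Big)\Big|\,d\xi\,d\xi'.$$

Call $(w,w')$ *generic* if $(w_i,w'_i)$ takes each of the values $(1,0)$ and $(0,1)$ at least $n/10$ times. Both counts have mean $(e^{-2}+o(1))n$. By bounded differences, nongeneric pairs have total probability at most $Ce^{-cn}$.

For a generic pair,

$$I(w,w')\le\Big(\int_{\mathcal A}|\phi(\xi/\sqrt n)|^{n/10}d\xi\Big)^2.$$

By Lemma 5, the part of this integral with $\|\xi\|\le\xi_0\sqrt n$ is at most $\int_{\|\xi\|>M}e^{-c\|\xi\|^2}d\xi$. In case (i), this part covers all of $\mathcal A$. In case (ii), the rest is at most $Kn^{d/2}(1-c)^{n/10-q}=o(1)$.

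In case (i), nongeneric pairs contribute at most $Cm^2e^{-cn}=o(1)$ to (13). In case (ii), we split them into two classes. Call an index pair $\{i,j\}$ *nonsingular* if $w_iw'_j\ne w_jw'_i$.

First suppose there are $q$ disjoint nonsingular index pairs. Keep only the corresponding $2q$ factors, and apply Hölder's inequality to the $q$ products of two factors. In each resulting integral, substitute the two arguments of $\phi$ as new variables. The Jacobian is $|w_iw'_j-w_jw'_i|^dn^{-d}\ge n^{-d}$. Thus $I(w,w')\le K^2n^d$, and these nongeneric pairs contribute at most $Cn^de^{-cn}$.

Otherwise, a maximal disjoint family has fewer than $q$ members. So there is a set of $2q$ indices outside which no index pair is nonsingular. Since $w\in T$, some index $i_0$ outside this set has $w_{i_0}=1$. Then $w'_j=w'_{i_0}w_j$ for every $j$ outside the set. For each $w\in T$, there are therefore at most $(n+1)^{4q+1}$ such $w'$.

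For these pairs, keep $q$ factors with $w_i=1$, and integrate first in $\xi$ using Hölder's inequality. This gives $I(w,w')\le Kn^{d/2}\cdot Cm$. Since $w'\in T$, their total contribution is at most

$$C(n+1)^{4q+1}\cdot\frac{n^{-(4q+d+1)}}{m}\cdot n^{d/2}m=O(n^{-d/2}).$$

Thus (13) tends to zero, uniformly in $z$, when first $n\to\infty$ and then $M\to\infty$. The integral of $\hat\varphi$ over $\|\xi\|>M$ also tends to zero. This proves (12).

*Step 2: from the gradient to the minimizer.* A one-sided comparison will suffice, because $p_\eta$ and $\pi(T)f_n$ have the same integral.

Fix $\tau\in(0,1)$. Let $k_0$ be a product of Fejér densities, scaled so that $\int_{\mathcal B(0,\tau)}k_0\ge1/(1+\tau)$. Its Fourier transform has compact support. The function $\psi=(1+\tau)\,1_{\mathcal B(0,1+2\tau)}*k_0$ is admissible in Step 1 and satisfies

$$\psi\ge1_{\mathcal B(0,1+\tau)},\qquad\hat\psi(0)=(1+\tau)(1+2\tau)^d\omega_d.$$

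Let $\mathcal G=\{w:\Delta_w\le n^{-1/4}\}$. On $\Omega_n$ we have $\pi(\mathcal G)\to1$, and every $w\in\mathcal G$ is regular. Suppose $w\in\mathcal G$, $\|z\|\le\varrho$ and $\|Z_w-z\|\le s$. The Hessian of $\mathcal L_w$ is then $I+o(1)$ on the segment from $\hat\theta_w$ to $z/\sqrt n$, uniformly in $w$ and $z$. Since $\nabla\mathcal L_w(\hat\theta_w)=0$, we get $\|Y_w(z)\|\le(1+\tau)s$.

So the contribution of $\mathcal G$ to $p_\eta(z)$ is at most $A_n(z)/\omega_d$ for $\|z\|\le\varrho$. The contribution of $\mathcal G^c$ has integral at most $\pi(\mathcal G^c)$. By (12),

$$\int\big(p_\eta-\pi(T)f_n\big)_+\le(1+\tau)(1+2\tau)^d-1+\pi(\|Z_w\|>\varrho-s)+o_p(1).$$

Let $n\to\infty$, and then $\tau\to0$ and $\varrho\to\infty$. The left side equals $\frac12\|p_\eta-\pi(T)f_n\|_{L^1}$, so Lemma 4 completes the proof. ∎

### A.4 Proof of Theorem 3

Two fixed nets control the tails and the irregular weights.

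**Lemma 6.** *For every large $k$, there are sets $P_k\subset\mathbb R^d$ and $P'_k\subset\Theta$, each with at most $k$ points, such that $0\in P_k$ and*

$$\operatorname{dist}(z,P_k)\le Ck^{-1/d}(1+\|z\|)^2\ \text{ for all }z,\qquad R_w(P'_k)\le Cb_nk^{-2/d}\ \text{ for all }w.$$

*Proof.* Put $\varepsilon_j=12\cdot4^jk^{-1/d}$ for $j\ge0$. Whenever $\varepsilon_j\le2^j$, take an $\varepsilon_j$-net of $\mathcal B(0,2^j)$ with at most $(3\cdot2^j/\varepsilon_j)^d\le k2^{-j}/4$ points. Let $P_k$ consist of these nets and the origin. If $j$ is the least index with $\|z\|\le2^j$, then $\operatorname{dist}(z,P_k)\le\varepsilon_j$. This proves the first bound.

Next take an $\varepsilon$-net of $\Theta+\mathcal B(0,1)$ with at most $k$ points and $\varepsilon\le Ck^{-1/d}$. Let $P'_k$ be its image under $\Pi$.

Given $w$, put $g=\nabla\mathcal L_w(\hat\theta_w)$ and $\nu=-g/\|g\|$, with $\nu=0$ if $g=0$. First-order optimality gives $\Pi(\hat\theta_w+\nu)=\hat\theta_w$. Choose a net point $y$ within $\varepsilon$ of $\hat\theta_w+\nu$, and put $\theta=\Pi(y)$ and $v=\theta-\hat\theta_w$. Then

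$$\|v\|\le\varepsilon,\qquad\|y-\theta-\nu\|\le2\varepsilon,\qquad\langle y-\theta,v\rangle\ge0.$$

Hence $\langle-\nu,v\rangle\le2\varepsilon^2$, and

$$\mathcal L_w(\theta)-\mathcal L_w(\hat\theta_w)\le2\|g\|\varepsilon^2+\beta\varepsilon^2/2\le Cb_n\varepsilon^2.\qquad∎$$

**A uniform comparison.** Fix $\delta\in(0,1/4)$, and put $k=\lfloor\delta m\rfloor$. For finite $V\subset\mathbb R^d$, let $F_V(z)=m^{2/d}\operatorname{dist}(z,V)^2$. If $V\supset P_k$, then $F_V(z)\le C_\delta(1+\|z\|)^4$. By Cauchy–Schwarz, every set $E$ of weights satisfies

$$\mathbb E_w[1_EF_V(Z_w)]\le C_\delta\,\pi(E)^{1/2}.\tag{14}$$

We claim that

$$\sup_{V\supset P_k}\Big|\mathbb E_w[1_TF_V(Z_w)]-\kappa_n\int F_Vf_n\Big|=o_p(1).\tag{15}$$

Replacing $F_V$ by $\min(F_V,M^2)$ changes both terms by at most $C_\delta M^{-2}$, by the bounds on eighth moments. The truncated function is $2Mm^{1/d}$-Lipschitz, so averaging it over a ball of radius $\eta m^{-1/d}$ changes it by at most $2M\eta$. The supremum in (15) is therefore at most

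$$C_\delta M^{-2}+2M\eta+M^2\|p_\eta-\kappa_nf_n\|_{L^1}.$$

Apply Theorem 5, then let $\eta\to0$, and then $M\to\infty$.

By (7) and Lemma 2, we also have

$$|R_w(S)-J_w(S)|\le C\Delta_wJ_w(S)\quad\text{if }0\in S\text{ and }w\text{ is regular}.\tag{16}$$

**Lower bounds.** Let $S\in\Theta^m$ and $V=\sqrt nS\cup P_k$. Adding the origin to $S$ increases neither $R_w$ nor $J_w$, and $0\in P_k$. So (16) gives, for $w\in\mathcal G$,

$$nm^{2/d}\min\{R_w(S),J_w(S)\}\ge(1-Cn^{-1/4})F_V(Z_w).$$

Since $|V|\le(1+\delta)m$ and $f_n$ is a translate of $\varphi$, (1) gives $\int F_Vf_n\ge(1+\delta)^{-2/d}C_\star-o(1)$, uniformly in $S$.

Let $E\subset\mathcal G$ be any data-dependent sets with $\pi(E)\to1$ in probability. Combine the last two bounds with (15) and with (14) for $E^c$, and let $\delta\to0$. We obtain

$$\inf_{S\in\Theta^m}nm^{2/d}\,\mathbb E_w\big[1_E\min\{R_w(S),J_w(S)\}\big]\ge C_\star\kappa_n-o_p(1).\tag{17}$$

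Taking $E=\mathcal G$ gives both lower bounds in (4).

**Upper bounds.** By (1), choose $V_0$ with at most $(1-3\delta)m$ points and $\int F_{V_0}f_n\le(1-3\delta)^{-2/d}C_\star+o(1)$. Put

$$V=V_0\cup P_k\cup\{Z_w:\pi(w)>n/m\},\qquad S=\Pi(V/\sqrt n)\cup P'_k.$$

At most $m/n$ weights have $\pi(w)>n/m$, so $|S|\le m$. Projection does not increase distances to points of $\Theta$, so $nm^{2/d}J_w(S)\le F_V(Z_w)$.

We have $F_V(Z_w)=0$ when $\pi(w)>n/m$. By Lemma 4, the set $\{w\notin T:\pi(w)\le n/m\}$ has probability $o(1)$. Thus (14) and (15) give

$$nm^{2/d}J(S)\le(1-3\delta)^{-2/d}C_\star\kappa_n+o_p(1).$$

For $R$, use (16) on regular weights and Lemma 6 on the others:

$$nm^{2/d}\big(R(S)-J(S)\big)\le C\,\mathbb E_w[\Delta_wF_V(Z_w)]+C_\delta\,nb_ne^{-cn/b_n}=o(1).$$

Letting $\delta\to0$ proves (4).

**Near-minimizers.** Evaluate all quantities at $S^*$, and let $E=\{w\in\mathcal G:R_w\le n^{-1/2}\}$. By (4), $nm^{2/d}R=C_\star\kappa_n+o_p(1)$. Markov's inequality gives $\pi(E)\to1$ in probability. Then (17) shows that

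$$nm^{2/d}\,\mathbb E_w[1_{E^c}R_w]=o_p(1).$$

On $E$, (5) and (7) give $J'_w\le(1+Cn^{-1/4})R_w$. For every regular $w$ we have $J'_w\le CR_w$. If the losses are uniformly strongly convex, this last inequality holds for all $w$. Otherwise, irregular weights contribute at most $Ce^{-cn/b_n}$, which is $o_p(n^{-1}m^{-2/d})$ when $b_n\log m=o_p(n)$. In both cases,

$$\min J\le W(S^*)\le\mathbb E_wJ'_w\le R(S^*)+o_p(n^{-1}m^{-2/d}).$$

Now (4) completes the proof. ∎

### A.5 Proof of Theorem 4

Since $\pi(T)\to1$, Theorem 5 shows that the probability densities

$$\bar p_\eta(z)=\frac{m\,\pi(\|Z_w-z\|\le\eta m^{-1/d})}{\omega_d\eta^d}$$

satisfy $\|\bar p_\eta-f_n\|_{L^1}\to0$ in probability, for each $\eta>0$.

Below, $\mathbb P$ denotes probability given the data. Take $w$ independent of $S_0$, and put $X=m^{1/d}\operatorname{dist}(Z_w,\sqrt nS_0)$. The quantity in Theorem 4 is $\int_0^\infty2r\,\mathbb P(X>r)\,dr$.

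Define $X_\eta$ in the same way, with $Z_w$ replaced by a uniform point of $\mathcal B(Z_w,\eta m^{-1/d})$. Then $|X-X_\eta|\le\eta$. For $r>0$,

$$\mathbb P(X_\eta>r)=\int\bar p_\eta\Big(1-\frac{\omega_dr^d\bar p_r}{m}\Big)^m\longrightarrow\Psi(r):=\int\varphi\,e^{-\omega_dr^d\varphi}$$

in probability. Indeed, the difference is at most

$$\|\bar p_\eta-f_n\|_{L^1}+\sup_{0\le y\le m}|(1-y/m)^m-e^{-y}|+\omega_dr^d\|\varphi\|_\infty\|\bar p_r-f_n\|_{L^1}.$$

Since $\Psi$ is continuous and $\eta$ is arbitrary, $\mathbb P(X>r)\to\Psi(r)$ in probability. By bounded convergence, the integrals against $2r\,dr$ converge on every bounded interval. Tonelli's theorem gives

$$\int_0^\infty2r\,\Psi(r)\,dr=\Gamma(1+2/d)\,\omega_d^{-2/d}\int\varphi^{1-2/d}.$$

For $d\le2$ this is infinite, which proves the first case. For $d\ge3$, Lemma 3 bounds the tails of the integrals uniformly on $\Omega_n$, so the full integrals converge. Finally,

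$$\int\varphi^{1-2/d}=2\pi(1-2/d)^{-d/2}(\det\Sigma)^{1/d},$$

which is the stated constant after undoing the change of parameter. ∎
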